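# Sharp a priori bounds for model reduction with poles in a simply connected domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear system has a stable reduced model of order $r$ whose uniform error is at most twice the sum of the discarded Hankel singular values. We determine what remains of this bound when the poles of both models must lie in a simply connected domain $\mathbb A\subsetneq\mathbb C$, the error is measured outside $\mathbb A$, and the singular values are defined through a conformal map $\psi$ of the disk onto $\mathbb A$. The bound holds with a factor independent of $r$ if and only if $\log\psi'\in\mathrm{BMOA}$. On every such domain it holds with the factor $\exp(C\sqrt{\log(r+2)})$, where $C$ depends only on the numbers of inputs and outputs. Up to the value of $C$, this growth is attained by scalar systems on one fixed quasidisk. The upper bounds assert the existence of complex reduced models, which need not be projections of the full model.

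## 1 Introduction

Consider the linear time invariant system

$$\dot{\mathbf x}(t)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t),\qquad \mathbf y(t)=\mathbf C\mathbf x(t),$$

with $\mathbf A\in\mathbb C^{n\times n}$, $\mathbf B\in\mathbb C^{n\times m}$, $\mathbf C\in\mathbb C^{q\times n}$ and transfer function $\mathbf G(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$. Suppose that the eigenvalues of $\mathbf A$ lie in a simply connected domain $\mathbb A\subsetneq\mathbb C$. A reduced order model (ROM) is a function $\mathbf G_r(z)=\mathbf C_r(z\mathbf I-\mathbf A_r)^{-1}\mathbf B_r$ with at most $r$ states whose poles also lie in $\mathbb A$. We are interested in the smallest error that a ROM can have,

$$\mathcal E_r(\mathbf G)=\inf_{\mathbf G_r}\|\mathbf G-\mathbf G_r\|_{\mathbb A},\qquad \|\mathbf G\|_{\mathbb A}=\sup_{z\in\mathbb C\setminus\mathbb A}\|\mathbf G(z)\|.$$

For a half-plane, the Hankel singular values $\sigma_1\ge\sigma_2\ge\dots$ predict this error before any ROM is computed [1, 12, 14]:

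$$\sigma_{r+1}\le\mathcal E_r(\mathbf G)\le 2\tau_r,\qquad \tau_r=\sum_{j>r}\sigma_j. \tag{1}$$

Borghi, Breiten and Gugercin [7], building on [6], extended balanced truncation to general domains by means of conformal maps. They proved an a posteriori bound of $\mathcal H_2$ type, and they showed that certain Möbius maps keep the reduced poles in $\mathbb A$. Their work raises the question of whether an a priori bound like (1) is possible on a general domain at all.

The classical way to move approximants from the disk to another domain is the Faber transform, used for rational approximation by Ellacott [11] and Peller [21]. It carries (1) over whenever it is bounded in the uniform norm, for instance for boundaries of bounded rotation [16]. In general it is unbounded, and even for a quasidisk it can lose a power of the degree [13]. Other results concern rates of approximation [19] or exponential asymptotics [4, 23]. These do not resolve the factor in (1) at a prescribed order.

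Let $\psi$ map the unit disk conformally onto $\mathbb A$, and define the $\sigma_j$ through $\psi$ as in Section 2.1. Let $\kappa_r(\mathbb A)$ be the least number such that

$$\mathcal E_s(\mathbf G)\le\kappa_r(\mathbb A)\,\tau_s(\mathbf G)$$

for all $0\le s\le r$ and all $q\times m$ systems with poles in $\mathbb A$, of any order $n$. Our contributions are as follows.

1. Every simply connected $\mathbb A\subsetneq\mathbb C$ satisfies $\kappa_r(\mathbb A)\le\exp(C\sqrt{\log(r+2)})$ with $C=C(m,q)$. No regularity of the boundary is needed (Theorem 2).
2. There is a bounded quasidisk with $\kappa_r(\mathbb A)\ge c\exp(c\sqrt{\log(r+2)})$ for all $r$. No reduction method can therefore improve this growth, apart from the constant in the exponent (Theorem 2).
3. The sequence $\kappa_r(\mathbb A)$ is bounded if and only if $\log\psi'\in\mathrm{BMOA}$ (Theorem 3). These are the domains characterized geometrically by Bishop and Jones [5].

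The square root of the logarithm has the same origin as in Makarov's work on harmonic measure [18]. It is the typical size of $\log|\psi'|$ at distance $1/r$ from the unit circle when $\partial\mathbb A$ is very rough.

Section 2 defines the singular values and collects known results. Section 3 proves a weighted version of (1) on the disk. Section 4 derives the main theorems from it and proves the lower bounds. Section 5 gives examples.

### 1.1 Notation

We write $\mathbb D$ for the unit disk, $\mathbb T$ for the unit circle and $\omega$ for normalized arc length on $\mathbb T$. Positive constants $C,c$ depend at most on $m,q$ and may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm and $|\cdot|$ the nuclear norm. For functions on $\mathbb T$, $\|\cdot\|_\infty$ is the supremum of the spectral norm, and $\|\cdot\|_2$ is the $L^2(\omega)$ norm of the Frobenius norm. For $a\in\mathbb D$ put

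$$b_a(w)=\frac{w-a}{1-\bar aw},\qquad k_a(w)=\frac{(1-|a|^2)^{1/2}}{1-\bar aw}.$$

A set is $\delta$-separated if $|b_a(a')|\ge\delta$ for all distinct points $a,a'$ in it. The space BMOA consists of the analytic $h$ with $\|h\|_*=\sup_b\|h\circ b-h(b(0))\|_{H^2}<\infty$, where $b$ runs over the automorphisms of $\mathbb D$.

Let $\mathcal M$ be the space of matrix functions that are meromorphic in $\mathbb D$, have finitely many poles and are continuous up to $\mathbb T$. It carries the norm $\|\cdot\|_\infty$. The sum of the principal parts of $h$ is denoted by $[h]$, and $\deg h$ is the McMillan degree of $[h]$. We put $\mathcal M_r=\{h\in\mathcal M:\deg h\le r\}$. Finally, $\mathcal O$ is the set of scalar functions $O$ that are analytic and zero-free near $\overline{\mathbb D}$ and satisfy $\|O\|_\infty\le1$.

## 2 Preliminaries

### 2.1 Conformal Hankel singular values

For $g\in\mathcal M$ let $\sigma_j(g)$ be the singular values of the Hankel operator $H_gx=P_-(gx)$, where $x\in H^2(\mathbb C^m)$ and $P_-$ is the projection onto $L^2\ominus H^2$. They are also the singular values of the bilinear form

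$$(x,y)\mapsto\frac1{2\pi i}\int_{\mathbb T}y^{\mathsf T}gx\,dw \tag{2}$$

on $H^2(\mathbb C^m)\times H^2(\mathbb C^q)$, and they depend only on $[g]$. We write $\tau_r(g)=\sum_{j>r}\sigma_j(g)$.

Let $\varphi=\psi^{-1}$. We associate with $\mathbf G$ the discrete-time system

$$g(w)=[\mathbf G\circ\psi](w)=\mathbf C\varphi'(\mathbf A)\,(w\mathbf I-\varphi(\mathbf A))^{-1}\mathbf B .$$

This is a linear, degree-preserving bijection between strictly proper rational functions with poles in $\mathbb A$ and those with poles in $\mathbb D$. Its inverse, the Faber transform, sends a realization $(A_0,B_0,C_0)$ to $(\psi(A_0),B_0,C_0\psi'(A_0))$. For a contour around the poles of $g$,

$$\mathbf G(z)=\frac1{2\pi i}\oint g(w)\frac{\psi'(w)}{z-\psi(w)}\,dw,\qquad z\notin\mathbb A. \tag{3}$$

**Definition 1.** The conformal Hankel singular values of $\mathbf G$ are $\sigma_j(\mathbf G)=\sigma_j(g)$. We also put $\tau_r(\mathbf G)=\tau_r(g)$.

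These numbers are computed from two discrete Lyapunov equations with coefficient $\varphi(\mathbf A)$. They do not depend on the choice of $\psi$, because $x\mapsto(x\circ b)\sqrt{b'}$ is unitary on $H^2$ for each automorphism $b$. Since $\mathbf G\circ\psi$ is a symbol of $H_g$, we have $\sigma_1(\mathbf G)\le\|\mathbf G\|_{\mathbb A}$. Hence the lower bound in (1) holds on every domain, and $\kappa_r(\mathbb A)\ge1$. Affine changes of $\mathbb A$ leave $\kappa_r$ unchanged.

**Remark 1.** For disks and half-planes these are the singular values of [7]. For a Jordan domain with rectifiable boundary, the controllability Gramian of [7] is $\mathcal R\mathcal R^*$, where $\mathcal Rx=\frac1{2\pi i}\int_{\partial\mathbb A}(z\mathbf I-\mathbf A)^{-1}\mathbf Bx\,dz$ acts on $L^2(|dz|/2\pi)$. Definition 1 restricts $\mathcal R$ and its observability counterpart to the Smirnov space $E^2(\mathbb A)$. Restriction cannot increase singular values, so our upper bounds also hold with the singular values of [7].

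### 2.2 Results from the literature

We use the Koebe estimates [22, Chapter 1]

$$\frac{|\psi'(w)|}{|z-\psi(w)|}\le\frac4{1-|w|^2}\quad(z\notin\mathbb A),\qquad \left|\frac{\psi''(w)}{\psi'(w)}\right|\le\frac6{1-|w|^2}, \tag{4}$$

and the following published results.

**(P1) Hankel norm approximation** [1, 14, 20]. For $g\in\mathcal M$, we have $\sigma_{r+1}(g)=\min_{h\in\mathcal M_r}\|g-h\|_\infty$.

**(P2) Atomic decomposition** [9; 20, Chapter 6]. There is a separated sequence $(a_j)$ in $\mathbb D$ such that every $g=[g]$ can be written as

$$g(w)=\sum_jc_j\frac{1-|a_j|^2}{w-a_j}\quad(|w|\ge1),\qquad \sum_j\|c_j\|\le C\tau_0(g).$$

For matrix functions, apply the scalar result to each entry.

**(P3) $J$-spectral factorization** [3; 2, Chapter 20]. Let $g=[g]$, and suppose that $\lambda>0$ is not one of its singular values. There is a rational $Y$, with $Y^{\pm1}$ analytic on $\overline{\mathbb D}$, such that

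$$\Theta=\begin{bmatrix}I&g/\lambda\\0&I\end{bmatrix}Y^{-1}$$

satisfies $\Theta^*J\Theta=\Theta J\Theta^*=J$ on $\mathbb T$, where $J=\operatorname{diag}(I_q,-I_m)$.

**(P4) Reproducing kernel thesis** (Bonsall; vector-valued form in [25]). A Hankel operator $H$ on scalar $H^2$ with Hilbert space valued symbol satisfies $\|H\|\le2\sqrt e\,\sup_a\|Hk_a\|_2$.

**(P5) Continuous selections** [26, Theorem 1.3]. Let $\Phi$ be a set-valued map from a polytope to a topological space, with open graph and nonempty values. If every map of a sphere into $\Phi(f)$ is null-homotopic in $\Phi(f)$, for every $f$, then $\Phi$ has a continuous selection.

**(P6) Carleson contours** [8; 10, Chapter 12]. The zeros of a finite Blaschke product $\beta$ can be covered by finitely many disjoint Jordan domains $D_i\Subset\mathbb D$ with rectifiable boundaries such that $c\le|\beta|\le\frac12$ on each $\partial D_i$ and

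$$\sum_i\int_{\partial D_i}|h|\,|dw|\le C\|h\|_{H^1}\qquad(h\in H^1).$$

The $D_i$ are obtained by filling in the holes of the usual contour. The last inequality is Möbius invariant, and it says that arc length on the boundaries is a Carleson measure.

**(P7) Cauchy transforms on curves** [24, Chapter 4]. Let $E$ be a compact subset of a rectifiable curve $\Gamma$, and let $\mu$ be a complex measure with compact support disjoint from $E$. If $\hat\mu(\zeta)=\int(z-\zeta)^{-1}d\mu(z)$ satisfies $|\hat\mu|\ge t$ on $E$, then

$$\mathcal H^1_\infty(E)^{3/2}\le C\operatorname{length}(\Gamma)^{1/2}\,\|\mu\|/t,$$

where $\mathcal H^1_\infty$ is Hausdorff content. This combines the weak type estimate $\gamma_+(E)\le C\|\mu\|/t$ with Murai's inequality $\gamma_+(E)\ge c\,\mathcal H^1_\infty(E)^{3/2}\operatorname{length}(\Gamma)^{-1/2}$ for the capacity $\gamma_+$.

### 2.3 Two first estimates

If $h\in\mathcal M_s$ is optimal in (P1), then $\sigma_j(g-h)\le\sigma_{s+1}(g)$ and $\sigma_{s+j}(g-h)\le\sigma_j(g)$ for all $j$. Consequently

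$$\tau_0(g-h)\le2s\,\sigma_{s+1}(g)+\tau_s(g). \tag{5}$$

Together with (P2), this settles the problem when the order may be doubled.

**Lemma 1.** For every $\mathbf G$ and $r$ there is a ROM $\mathbf G_0$ of order at most $2r$ with $\|\mathbf G-\mathbf G_0\|_{\mathbb A}\le C\tau_r(\mathbf G)$ and $\tau_r(\mathbf G_0)\le2\tau_r(\mathbf G)$.

*Proof.* Let $h\in\mathcal M_{2r}$ be optimal in (P1), and let $\mathbf G_0$ correspond to $[h]$. Since $\sigma_{2r+1}\le\tau_r/(r+1)$, we get $\tau_0(g-h)\le5\tau_r$ from (5). Also $\tau_r(h)\le\tau_r+r\sigma_{2r+1}\le2\tau_r$.

Expand $g-[h]$ by (P2), and put $f=\psi'/(z-\psi)$ with $z\notin\mathbb A$. For $\rho<1$, (4) gives

$$\Big\|\frac1{2\pi i}\int_{\mathbb T}(g-[h])(w)f(\rho w)\,dw\Big\|=\Big\|\sum_jc_j(1-|a_j|^2)f(\rho a_j)\Big\|\le4\sum_j\|c_j\|\le C\tau_r.$$

Let $\rho\to1$ and use (3). ∎

The difficulty thus lies in using only $r$ states. We will count states with the next lemma.

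**Lemma 2.** Let $p(a)=\sum_it_i(1-|b_{z_i}(a)|^2)$ with $z_i\in\mathbb D$, $t_i\ge0$ and $\sum t_i=t$. A $\delta$-separated set contains at most $C_\delta\,t/\varepsilon$ points at which $p>\varepsilon$.

*Proof.* It suffices to treat finite sums. The Green potential $U=-\sum t_i\log|b_{z_i}|$ satisfies $U\ge p/2$. For $v=\min(U,s)$, Hardy's inequality and Green's formula give

$$\int_{\mathbb D}\frac{v^2\,dA}{(1-|w|^2)^2}\le C\int_{\mathbb D}|\nabla v|^2\,dA=2\pi Cst.$$

Hence $\{U\ge s\}$ has hyperbolic area at most $Ct/s$. If $p(a)>\varepsilon$, then $p>\varepsilon/3$ on the disk $\{|b_a|<\delta/2\}$. These disks are disjoint and have equal hyperbolic area. Take $s=\varepsilon/6$. ∎

## 3 Model reduction with weights

### 3.1 Defining the weights

Fix a compact, absolutely convex set $\mathcal F\subset H^1(\mathbb C^{m\times q})$. For $g\in\mathcal M$ put

$$\langle g,f\rangle=\frac1{2\pi i}\int_{\mathbb T}\operatorname{trace}(gf)\,dw,\qquad \|g\|_{\mathcal F}=\max_{f\in\mathcal F}|\langle g,f\rangle|.$$

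This seminorm depends only on $[g]$. In Section 4, the set $\mathcal F$ will be generated by kernels of the form appearing in (3).

**Definition 2.** Let $\Lambda>0$ and $M\ge1$. We say that $\mathcal F$ has *$(\Lambda,M)$-weights* if for each $a\in\mathbb D$ there is a continuous map $f\mapsto u_{a,f}$ from $\mathcal F$ to $L^1(\mathbb T)$ with

$$u_{a,f}\ge0,\qquad \int u_{a,f}|k_a|^2\,d\omega\le\Lambda,\qquad \int e^{-u_{a,f}}|f|\,d\omega\le M.$$

The weights are *fixed* if they do not depend on $f$.

For each finite nonempty $T\subset\mathbb D$, such weights yield functions $O_{T,f}\in\mathcal O$ with

$$|O_{T,f}(a)|\ge e^{-2\Lambda}\quad(a\in T),\qquad \int|O_{T,f}|\,|f|\,d\omega\le2M\,\#T. \tag{6}$$

Indeed, the outer function $O$ with modulus $\exp(-\min_{a\in T}u_{a,f})$ and $O(0)>0$ satisfies (6) without the factors 2. The functions $\min_au_{a,f}$ form a compact subset of $L^1$, and $\mathcal F$ is uniformly integrable. So $O_{T,f}(w)=O(\rho w)$ satisfies (6) for one $\rho<1$ and all $f$. The map $f\mapsto O_{T,f}$ is continuous in $\|\cdot\|_\infty$, and it is constant if the weights are fixed.

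Weighted Hankel norm approximation goes back to Latham and Anderson [17]. Here the weight must be adapted to the system so that the *unweighted* singular values control the error.

### 3.2 Linearizing the order constraint

The linear fractional description of suboptimal approximants [2, 3] has the following consequences.

**Lemma 3.** Let $g\in\mathcal M$.

(a) If $\lambda>\sigma_{r+1}(g)$, then $\{h\in\mathcal M_r:\|g-h\|_\infty<\lambda\}$ is nonempty, and each of its compact subsets can be contracted to a point within it.

(b) Suppose that $\lambda>0$ is not a singular value of $g$ and that exactly $\ell$ singular values exceed it. Then there is a $\gamma\in\mathcal M$ with two properties.

- If $j\ge1$ and $\sigma_{\ell+j}(g)\le\lambda/2$, then $\sigma_j(\gamma)\le2\sigma_{\ell+j}(g)/\lambda$.
- Every $h\in\mathcal M_j$ with $\|\gamma-h\|_\infty\le\frac13$ determines, continuously in $h$, a function $\hat g\in\mathcal M_{\ell+j}$ with $\|g-\hat g\|\le\frac32\lambda\|\gamma-h\|$ at every point of $\mathbb T$.

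*Proof.* We may assume $g=[g]$. Take $\lambda$ as in (b) and $\Theta,Y$ from (P3). By $J$-unitarity,

$$\mathcal T(S)=(\Theta_{11}S+\Theta_{12})(\Theta_{21}S+\Theta_{22})^{-1}$$

defines a homeomorphism of the open unit ball of $\mathcal M$ onto itself. Let $S=UV^{-1}$ be a right coprime factorization over the disk algebra, and set

$$\begin{bmatrix}-N/\lambda\\ D\end{bmatrix}=Y^{-1}\begin{bmatrix}U\\V\end{bmatrix}.$$

Then $N$ and $D$ are coprime, $g-\lambda\mathcal T(S)=ND^{-1}$, and $D=(\Theta_{21}S+\Theta_{22})V$. The degree of a coprime fraction is the winding number of the determinant of its denominator. Since $\|\Theta_{22}^{-1}\Theta_{21}\|<1$ on $\mathbb T$, the difference $\deg(ND^{-1})-\deg S$ is the winding number of $\det\Theta_{22}$. Minimizing over $S$ and using (P1) identifies this number as $\ell$. Thus

$$\deg\big(g-\lambda\mathcal T(S)\big)=\ell+\deg S. \tag{7}$$

A compact subset of the set in (a) lies in the corresponding set for a slightly smaller $\lambda$ that is not a singular value. By (7), the homotopy $S\mapsto tS$ contracts that set. This proves (a).

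For (b), define on $\mathbb T$ the functions $x=(\Theta_{11}S+\Theta_{12})\Theta_{22}^*$ and $y=\Theta_{21}\Theta_{11}^{-1}$. By $J$-unitarity, $\|y\|<1$ and $I+yx=(\Theta_{21}S+\Theta_{22})\Theta_{22}^*$. Therefore

$$\mathcal T(S)=x(I+yx)^{-1},\qquad x=(I-\mathcal T(S)y)^{-1}\mathcal T(S). \tag{8}$$

Choose rational spectral factors with $Y_1^*Y_1=\Theta_{11}^*\Theta_{11}$ and $Y_2Y_2^*=\Theta_{22}^*\Theta_{22}$ on $\mathbb T$, where $Y_1^{\pm1},Y_2^{\pm1}$ are analytic on $\overline{\mathbb D}$. Put

$$\gamma=Y_1\Theta_{11}^{-1}\Theta_{12}Y_2,\qquad h=-Y_1SY_2.$$

Then $\deg h=\deg S$, and $\|x\|=\|\gamma-h\|$ pointwise on $\mathbb T$.

For the first property, write an optimal approximant of $g$ from $\mathcal M_{\ell+j-1}$ as $g-\lambda\mathcal T(S)$, and apply (7) and the second identity in (8). For the second property, $\|x\|\le\frac13$ gives $\|\mathcal T(S)\|\le\frac32\|x\|\le\frac12$. Hence $\|S\|_\infty<1$ by $J$-unitarity, and we take $\hat g=g-\lambda\mathcal T(S)$. ∎

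### 3.3 Removing the last states

Division by a weight can increase singular values enormously. The next lemma shows that the $k$ smallest nonzero ones remain below $C\sigma_{r+1}$ if the weight has modulus close to one at only $Ck$ points.

**Lemma 4.** There is an $\eta=\eta(m,q)>0$ with the following property. If $g\in\mathcal M$ has degree $r+k$ with $k\ge1$, there is a nonempty $T\subset\mathbb D$ with $\#T\le Ck$ such that

$$O\in\mathcal O,\quad|O|\ge e^{-2\eta}\text{ on }T\quad\Longrightarrow\quad\sigma_{r+1}(g/O)\le C\sigma_{r+1}(g).$$

*Proof.* Normalize so that $\sigma_{r+1}(g)=1$.

*Step 1: inverting the Gramians.* Take a minimal realization of $[g]$ with state matrix $A$ and Gramians $P,Q$. The nonzero singular values of $g/O$ are those of $Q^{1/2}O(A)^{-1}P^{1/2}$. For $X=Q^{1/2}AQ^{-1/2}$, the matrices $I-X^*X$ and $I-XX^*$ have the same eigenvalues. Hence $Q^{-1}-AQ^{-1}A^*$ is positive semidefinite of rank at most $q$. Likewise $P^{-1}-A^*P^{-1}A$ is positive semidefinite of rank at most $m$.

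There is therefore a system $\tilde g$ with $q$ inputs, state matrix $A$, controllability Gramian $Q^{-1}$ and observability Gramian $P^{-1}$. The nonzero singular values of $O\tilde g$ are those of $P^{-1/2}O(A)Q^{-1/2}$, so

$$\sigma_k(O\tilde g)=1/\sigma_{r+1}(g/O),\qquad \sigma_k(\tilde g)=1.$$

We must bound $\sigma_k(O\tilde g)$ from below.

*Step 2: a truncated Hankel form.* Let $H=H_{\tilde g}$. For $x\in H^2$ with $q$ rows and any number of columns, set

$$\nu(x)^2=\min_{y\in H^2}\big(\|Hy\|_2^2+\|x-y\|_2^2\big)=\big(H^*H(I+H^*H)^{-1}x,\,x\big)_{H^2}.$$

The first expression shows that

$$\nu(x)\le\min(\|x\|_2,\|Hx\|_2),\qquad \nu(xV)\le\|V\|_\infty\,\nu(x)\quad(V\in H^\infty). \tag{9}$$

Call $V$ *admissible* if it is a $q\times q$ rational inner function whose determinant has fewer than $k$ zeros in $\mathbb D$. Then $VH^2$ has codimension less than $k$, so the seminorm $x\mapsto\nu(Vx)$ has norm at least $1/\sqrt2$. For some column $v$ of $V$, the seminorm $x\mapsto\nu(vx)$ on scalar $H^2$ thus has norm at least $1/\sqrt{2q}$.

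By (9), $\nu(vx)^2-\nu(vwx)^2=\|Dx\|^2$ for some operator $D$. As $H$ has finite rank, telescoping gives $\nu(vx)^2=\sum_{j\ge0}\|D(w^jx)\|^2$. So $\nu(vx)=\|H'x\|_2$ for a vector-valued Hankel operator $H'$. By (P4), there is a point $a$ with

$$\nu(k_aV)\ge c_0:=\frac1{5\sqrt q}. \tag{10}$$

By (9), this point belongs to $Z=\{a:\nu(k_aI)\ge c_0\}$. The set $Z$ does not depend on $V$. It is compact because $k_a\to0$ weakly as $|a|\to1$.

*Step 3: choosing $T$.* Let $T_0$ be a maximal $\delta$-separated subset of $Z$, where $\delta=c_0/(3\sqrt q)$. Fix $\varepsilon>0$ so small that $c_0\sqrt{1-\varepsilon}-\sqrt{q\varepsilon}\ge c_0/2$. By Lemma 2 there is an integer $C_1=C_1(q)$ such that, for each admissible $V$, fewer than $C_1k$ points of $T_0$ satisfy $|\det V(a)|^2<1-\varepsilon$. If $\#T_0\le C_1k$, let $T=T_0$. Otherwise let $T$ consist of any $C_1k$ points of $T_0$. We claim that

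$$\max_{a\in T}\nu(k_aV)\ge c_0/2\qquad\text{for every admissible }V. \tag{11}$$

In the first case, the point $a$ in (10) satisfies $|b_a(a')|<\delta$ for some $a'\in T$. Since $\min_{|\zeta|=1}\|k_a-\zeta k_{a'}\|_2\le\sqrt2\,|b_a(a')|$, the claim follows from (9).

In the second case, some $a\in T$ satisfies $|\det V(a)|^2\ge1-\varepsilon$. All singular values of $V(a)$ are then at least $\sqrt{1-\varepsilon}$. Hence $\nu(k_aV(a))\ge c_0\sqrt{1-\varepsilon}$ by (9), while

$$\|k_a(V-V(a))\|_2^2=q-\operatorname{trace}\big(V(a)^*V(a)\big)\le q\varepsilon.$$

This proves (11).

*Step 4: conclusion.* By (P1), some Hankel operator of rank less than $k$ is within $\sigma_k(O\tilde g)$ of $H_{O\tilde g}$. By the Beurling–Lax theorem its kernel is $VH^2$ with $V$ admissible. At the point $a\in T$ supplied by (11),

$$\frac{c_0}2|O(a)|\le\nu(k_aVO)+\|k_aV(O-O(a))\|_2\le\sqrt q\Big(\sigma_k(O\tilde g)+\sqrt{1-|O(a)|^2}\Big).$$

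For small $\eta$ this gives $\sigma_k(O\tilde g)\ge c$. ∎

### 3.4 A weighted tail bound

**Theorem 1.** Suppose that $\mathcal F$ has $(\Lambda,M)$-weights, and that either the weights are fixed or $\Lambda\le\eta$. Then for every $g\in\mathcal M$ and $r\ge0$ there is an $h\in\mathcal M_r$ with

$$\|g-h\|_{\mathcal F}\le CMe^{C\Lambda}\,\tau_r(g).$$

*Proof.* Write $\sigma=\sigma_{r+1}(g)$ and $\tau=\tau_r(g)$. We may assume $\sigma>0$.

*Step 1: one test function at a time.* Let $\mathcal P\subset\mathcal F$ be the convex hull of a finite 1-net of $\mathcal F$ in the norm $\int|f|\,d\omega$. For any continuous map $f\mapsto E_f$ from $\mathcal P$ to $\mathcal M$, there is an $f\in\mathcal P$ with

$$\|E_f\|_{\mathcal F}\le\int\|E_f\|\,|f|\,d\omega+\|E_f\|_\infty. \tag{12}$$

To see this, assign to $f$ the set of maximizers of $\operatorname{Re}\langle E_f,\cdot\rangle$ on $\mathcal P$. Kakutani's theorem gives a fixed point, and (12) holds there.

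*Step 2: reduction to order $r+Ce^{2\Lambda}\tau/\sigma$.* Choose $\lambda\in(\sigma/2,\sigma)$ that is not a singular value, and put $k=\lceil\tau/\lambda\rceil\le2\tau/\lambda$. In Lemma 3(b) we have $r<\ell\le r+k$, and $\sigma_{\ell+j}(g)\le\tau/j\le\lambda/2$ for $j\ge2k$. Hence $\sigma_{2k+1}(\gamma)\le1$ and $\tau_{2k}(\gamma)\le2k$. By (5) and (P2), on $\mathbb T$,

$$\gamma=\gamma_0+\sum_jc_j\frac{1-|a_j|^2}{w-a_j},\qquad \gamma_0\in\mathcal M_{2k},\qquad \sum_j\|c_j\|\le Ck.$$

Order the $a_j$ by increasing modulus, and put $\varepsilon=\frac16e^{-2\Lambda-2}$. Call $j$ *light* if $\sum_i\|c_i\|(1-|b_{a_i}(a_j)|^2)\le\varepsilon$. By Lemma 2, at most $Ck/\varepsilon$ indices are not light.

For light $j$ we use the interpolating functions of P. Jones [15]:

$$J_j(w)=\Big(\frac{1-|a_j|^2}{1-\bar a_jw}\Big)^2\exp\frac{v_j(a_j)-v_j(w)}{\varepsilon},\qquad v_j(w)=\sum_{i\ge j}\|c_i\|(1-|a_i|^2)\frac{1+\bar a_iw}{1-\bar a_iw}.$$

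They belong to the disk algebra, and $J_j(a_j)=1$. The ordering and lightness give $\operatorname{Re}v_j(a_j)\le2\varepsilon$. Also $\operatorname{Re}v_j\ge\sum_{i\ge j}t_i$, where $t_i(w)=\|c_i\|(1-|a_i|^2)^2|1-\bar a_iw|^{-2}$. Therefore $|J_j|\le4e^2$, and

$$\sum_{j\text{ light}}\|c_j\|\,|J_j|\le e^2\sum_jt_j\exp\Big(-\frac1\varepsilon\sum_{i\ge j}t_i\Big)\le e^2\varepsilon.$$

With $O_{j,f}=O_{\{a_j\},f}$ from (6), define

$$d_f=\sum_{j\text{ light}}c_j\frac{1-|a_j|^2}{w-a_j}\,J_j\,\frac{O_{j,f}}{O_{j,f}(a_j)}.$$

The series converges uniformly in $w\in\mathbb T$ and $f$, so $d_f$ depends continuously on $f$. Each term has the same principal part as the corresponding term of $\gamma$. Thus $\gamma-d_f$ belongs to $\mathcal M$ and has degree at most $2k+Ck/\varepsilon$. Moreover,

$$\|d_f\|_\infty\le2e^{2\Lambda}e^2\varepsilon=\tfrac13,\qquad \int\|d_f\|\,|f|\,d\omega\le CMe^{2\Lambda}k.$$

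Apply Lemma 3(b) to $\gamma-d_f$ to obtain $\hat g_f$, and then apply (12) to $g-\hat g_f$. This yields a function $g_1\in\mathcal M$ with $\|g-g_1\|_\infty\le\lambda/2$ and

$$\deg g_1\le r+Ce^{2\Lambda}\tau/\sigma,\qquad \sigma_{r+1}(g_1)\le2\sigma,\qquad \|g-g_1\|_{\mathcal F}\le CMe^{2\Lambda}\tau. \tag{13}$$

*Step 3: reduction to order $r$.* We may assume $k_1=\deg g_1-r\ge1$. Put $s=\lceil\Lambda/\eta\rceil$. For $i=1,\dots,s$, let $T_i$ be the set that Lemma 4 assigns to $g_1/(O_1\cdots O_{i-1})$, and put $O_i=O_{T_i,f}^{1/s}$. All these quotients have degree $r+k_1$.

The sets $T_i$ do not depend on $f$, because either the weights are fixed or $s=1$. Hence $O_f=O_1\cdots O_s$ depends continuously on $f$. Since $|O_i|\ge e^{-2\eta}$ on $T_i$, Lemma 4 gives

$$\sigma_{r+1}(g_1/O_f)<\lambda_1:=3C^s\sigma.$$

The inequality of arithmetic and geometric means and (6) give

$$\int|O_f|\,|f|\,d\omega\le\frac1s\sum_{i=1}^s\int|O_{T_i,f}|\,|f|\,d\omega\le CMk_1.$$

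Consider $\Phi(f)=\{h\in\mathcal M_r:\|(g_1-h)/O_f\|_\infty<\lambda_1\}$. This map has open graph in $\mathcal P\times\mathcal M_r$. By Lemma 3(a), applied to $g_1/O_f$, its values satisfy the hypotheses of (P5). Let $h_f$ be a continuous selection. Applying (12) to $g_1-h_f$, we find an $h\in\mathcal M_r$ with

$$\|g_1-h\|_{\mathcal F}\le\lambda_1(CMk_1+1)\le CMe^{C\Lambda}\tau.$$

Together with (13), this proves the theorem. ∎

## 4 Error bounds on general domains

### 4.1 A lower bound

We first show that fluctuations of $\log|\psi'|$ obstruct every reduction method.

**Lemma 5.** Let $\psi$ be any conformal map of $\mathbb D$ onto $\mathbb A$. For an integer $N\ge2$ put $\rho=1-1/N$ and

$$I_N(\psi)=\int\left|\log\left|\frac{\psi'(\rho w)}{\psi'(0)}\right|\right|d\omega(w).$$

Then $\kappa_r(\mathbb A)\ge c\exp(cI_N(\psi))$ whenever $r\ge CN\log N$. The constants are absolute, and the bound is realized by scalar systems.

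*Proof.* It suffices to treat $m=q=1$, since a scalar system can be placed in one entry of a matrix. Normalize $\psi(0)=0$ and $\psi'(0)=1$. Let $z_0$ be a point of $\partial\mathbb A$ nearest to $0$, so that $\frac14\le|z_0|\le1$. Put

$$f=\frac{\psi'}{z_0-\psi},\qquad v=\max(0,-\log|f|).$$

Normalized univalent functions are uniformly bounded in $H^{1/3}$ [22, Chapter 8], and $\log|z_0-\psi|$ is harmonic. Hence $\int\big|\log|z_0-\psi(\rho w)|\big|\,d\omega\le C$. Since $\log|\psi'|$ has mean zero, it follows that

$$\int v(\rho w)\,d\omega\ge\tfrac12I_N-C.$$

By (4), $\log|f|$ and $v$ are Lipschitz in the hyperbolic metric, with an absolute constant. Also $v(0)=0$.

*Choice of poles.* Let $w_j=\rho e^{2\pi ij/N}$ and $\Delta_j=\{|w-w_j|<1/(4N)\}$ for $1\le j\le N$. For a small absolute constant $\varepsilon>0$ put

$$p_j=\lfloor\varepsilon v(w_j)\rfloor,\qquad \beta=\prod_jb_{w_j}^{p_j},\qquad s=\sum_jp_j\le CN\log N.$$

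Then

$$-\log|\beta(0)|\ge s/N\ge\tfrac12\varepsilon I_N-C. \tag{14}$$

Let $d_{ij}$ be the cyclic distance between the indices $i$ and $j$. On $\partial\Delta_j$ we have $-\log|b_{w_i}|\le C(1+d_{ij})^{-2}$. Moreover $v(w_i)\le v(w_j)+C\log(2+d_{ij})$. Summing gives $-\log|\beta|^2\le C\varepsilon(v(w_j)+1)$ on $\partial\Delta_j$. Fix $\varepsilon$ with $C\varepsilon\le1$. If $p_j\ge1$, then $|f(w_j)|=e^{-v(w_j)}$, and we obtain

$$|f|\le C|\beta|^2\quad\text{on }\partial\Delta_j. \tag{15}$$

*Choice of the system.* Let $\mathbf G_t$ correspond to $g_t=t[1/\beta]+1/w$, which has degree $s+1$. The form (2) is carried by $(H^2\ominus\beta H^2)\oplus\mathbb C\beta$. Its matrix there is

$$\begin{bmatrix}tH_0+O(1)&O(1)\\O(1)&\beta(0)^2\end{bmatrix},$$

with $H_0$ invertible. Therefore $\tau_s(\mathbf G_t)=\sigma_{s+1}(g_t)\to|\beta(0)|^2$ as $t\to\infty$.

Let $r\ge s$ and $\kappa>\kappa_r(\mathbb A)$. For large $t$ there is a ROM $\hat{\mathbf G}_t$ of order at most $s$ such that $E=\mathbf G_t-\hat{\mathbf G}_t$ satisfies $\|E\|_{\mathbb A}\le\kappa|\beta(0)|^2$. Let $\hat g_t$ be the corresponding function on the disk.

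The Hankel norm of $g_t-\hat g_t$ stays bounded, so the Markov parameters of $\hat g_t/t$ converge to those of $[1/\beta]$. The limit has degree exactly $s$, and its leading $s\times s$ Hankel matrix is invertible. Hence the denominators converge. The Blaschke product $\beta_t$ formed from the poles of $\hat g_t$ thus tends to $\beta$.

*The estimate.* The maximum principle gives $|E\circ\psi|\le\|E\|_{\mathbb A}/|w\beta\beta_t|$ in $\mathbb D$. For large $t$, the function $E\circ\psi$ has a simple pole with residue 1 at the origin, and its other poles lie in the disks $\Delta_j$ with $p_j\ge1$. By (3),

$$E(z_0)=f(0)+\sum_{p_j\ge1}\frac1{2\pi i}\int_{\partial\Delta_j}(E\circ\psi)f\,dw.$$

The circles have total length at most $\pi/2$, and $|w|\ge\frac14$ on them. So (15) yields

$$1\le|f(0)|\le C\|E\|_{\mathbb A}\le C\kappa|\beta(0)|^2.$$

Now use (14). ∎

### 4.2 Two estimates for conformal maps

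For a univalent function $\chi$ on $\mathbb D$ with $\chi'(0)=1$, put

$$L(w)=\max_{0\le s\le1}|\log\chi'(sw)|.$$

This function is continuous and subharmonic. By the Hardy–Littlewood maximal theorem, the Littlewood–Paley identity and (4),

$$\|L(\rho\,\cdot)\|_2\le C\|\log\chi'(\rho\,\cdot)\|_2\le C\Big(\log\frac2{1-\rho}\Big)^{1/2}. \tag{16}$$

**Lemma 6.** For $\ell\ge1$, $z\in\mathbb C$ and $t>0$, the set $\{w:L(w)\le\ell,\ |\chi(w)-z|\le t\}$ can be covered by $Ce^{4\ell}$ disks of radius $2t$. Points of $\mathbb T$ may be included if $\chi$ is univalent near $\overline{\mathbb D}$.

*Proof.* We may assume $t<\frac12$. For $w$ in the set, put $w^*=(1-t)w$. By (4), $|\log\chi'|\le\ell+C$ on the disk with center $w^*$ and radius $t/2$. The image of this disk has area at least $ct^2e^{-2\ell}$ and lies within distance $Cte^\ell$ of $z$. By univalence, a family of points $w^*$ with mutual distances at least $t$ has at most $Ce^{4\ell}$ members. The disks of radius $2t$ about a maximal such family cover the set. ∎

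**Lemma 7.** Let $\chi$ be univalent near $\overline{\mathbb D}$. Let $\mu$ be a measure with $\|\mu\|\le1$ and compact support disjoint from $\chi(\overline{\mathbb D})$. Then $f=(\hat\mu\circ\chi)\chi'$ satisfies

$$\big\|\log^+|f|\big\|_2\le C\Big(1+\big\|\log(\chi'/\chi'(0))\big\|_2\Big).$$

*Proof.* By scaling, assume $\chi'(0)=1$. For $\ell\ge1$ let $E=\{w\in\mathbb T:L(w)\le\ell,\ |f(w)|\ge e^{9\ell}\}$, and suppose that $E$ is nonempty. Then $|\hat\mu|\ge e^{8\ell}$ on $\chi(E)$.

Replace each complementary arc of $E$, of length $d$, by a path that runs radially inward to radius $1-d/(4\pi)$, follows that circle, and returns radially. This gives a curve through $E$ of length at most $C$, on which $|\chi'|\le Ce^\ell$ by (4). Thus $\chi(E)$ lies on a curve of length at most $Ce^\ell$. Lemma 6 and (P7) give

$$\omega(E)\le Ce^{4\ell}\,\mathcal H^1_\infty(\chi(E))\le Ce^{4\ell}\big(e^{\ell/2}e^{-8\ell}\big)^{2/3}=Ce^{-\ell}.$$

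Hence $\omega\{\log|f|\ge9\ell\}\le\omega\{L>\ell\}+Ce^{-\ell}$. Integrate against $\ell\,d\ell$ and use the first inequality in (16) with $\rho=1$. ∎

We can now connect Section 3 with the domain $\mathbb A$. Let $\chi$ map $\mathbb D$ conformally onto a Jordan domain with rectifiable boundary whose closure lies in $\mathbb A$. Let $\mathcal F_\chi$ be the closed absolutely convex hull in $H^1$ of the functions

$$\frac{\chi'}{z-\chi}\,xy^*,\qquad z\notin\mathbb A,$$

where $x\in\mathbb C^m$ and $y\in\mathbb C^q$ are unit vectors. These functions depend continuously on $z$ and tend to zero as $z\to\infty$, so $\mathcal F_\chi$ is compact. If $\mathbf G$ has its poles in $\chi(\mathbb D)$, then (3) gives

$$\|\mathbf G\|_{\mathbb A}=\big\|[\mathbf G\circ\chi]\big\|_{\mathcal F_\chi}. \tag{17}$$

### 4.3 Arbitrary simply connected domains

**Theorem 2.** Let $\mathbb A\subsetneq\mathbb C$ be simply connected. For every system $\mathbf G$ with poles in $\mathbb A$ and every $r\ge0$, there is a ROM $\mathbf G_r$ of order at most $r$, with poles in $\mathbb A$, such that

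$$\|\mathbf G-\mathbf G_r\|_{\mathbb A}\le\exp\Big(C\sqrt{\log(r+2)}\Big)\sum_{j>r}\sigma_j(\mathbf G),$$

where $C$ depends only on $m,q$. Conversely, there are a bounded quasidisk $\mathbb A_0$ and an absolute constant $c>0$ such that $\kappa_r(\mathbb A_0)\ge c\exp(c\sqrt{\log(r+2)})$ for all $r$, already for $m=q=1$.

*Proof.* By Lemma 1 we may assume that $\mathbf G$ has a realization of order at most $2r$, with $r\ge1$. Put $N=2r+16$. Let $\beta$ be the Blaschke product whose zeros are the eigenvalues of $\varphi(\mathbf A)$, with multiplicities, so that $\beta g$ is analytic. Take the domains $D_i$ from (P6) and conformal maps $\xi_i:\mathbb D\to D_i$. Put $\chi_i=\psi\circ\xi_i$ and $g_i=[g\circ\xi_i]=[\mathbf G\circ\chi_i]$.

*Step 1: comparing singular values.* After a unitary change of variables, the direct sum of the forms (2) for the $g_i$ is

$$(x,y)\mapsto\frac1{2\pi i}\sum_i\int_{\partial D_i}y^{\mathsf T}gx\,dw$$

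on the direct sum of the vector-valued Smirnov spaces $E^2(D_i)$. Define $Rx=\beta\cdot[x/\beta]\in H^2$, with principal parts taken in all the $D_i$. Since $Rx-x$ is divisible by $\beta$ in each $D_i$, this form equals (2) evaluated at $(Rx,Ry)$. By (P6) and the Cauchy–Schwarz inequality,

$$\|Rx\|_2=\sup_{\|y\|_{H^2}=1}\Big|\frac1{2\pi}\sum_i\int_{\partial D_i}\frac{y^{\mathsf T}x}{\beta}\,dw\Big|\le C\|x\|.$$

So the $j$th singular value of the direct sum is at most $C\sigma_j(g)$. Retaining the $r$ largest ones gives integers $r_i\ge0$ with

$$\sum_ir_i\le r,\qquad \sum_i\tau_{r_i}(g_i)\le C\tau_r(g). \tag{18}$$

*Step 2: defining fixed weights.* We claim that each $\mathcal F_{\chi_i}$ has fixed $(C\sqrt{\log N},\,C\log N)$-weights. Drop the index $i$ and fix $a\in\mathbb D$. By the Möbius invariance of (P6), we may change $\psi,\beta,D,\xi$ by an automorphism so that $\xi(a)=0$ while $\chi$ stays the same. By scaling $\mathbb A$ we may also assume $\psi'(0)=1$.

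Let $L$ be the maximal function of Section 4.2 for $\psi$, put $\rho=1-N^{-4}$, and define

$$u(w)=\begin{cases}8L(w),&|w|\le\rho,\\ \log N,&|w|>\rho,\end{cases}\qquad u_a=u\circ\xi.$$

By (4), $0\le u\le C\log N$.

*Step 3: the mean of the weight.* The integral $\int u_a|k_a|^2d\omega$ is the expected value of $u$ at the point where Brownian motion from $0$ leaves $D$. Write $\beta=\beta_1\beta_2$, where $\beta_1$ contains exactly the zeros $z$ with $1-|z|\ge N^{-2}$. For such zeros, $1-|b_z|^2\le4N^{-2}$ on $|w|=\rho$. Hence $|\beta_1|^2\ge1-4/N\ge\frac34$ on that circle.

Since $|\beta|\le\frac12$ on $\overline D$, we get $|\beta_2|^2\le\frac13$ on $\overline D\cap\{|w|=\rho\}$. The nonnegative superharmonic function $-\log|\beta_2|$ is at most $2/N$ at the origin. So the motion reaches $|w|=\rho$ by the time it leaves $D$ with probability at most $C/N$. The subharmonicity of $L$ and (16) now give

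$$\int u_a|k_a|^2\,d\omega\le8\int L(\rho w)\,d\omega+\frac{C\log N}N\le C\sqrt{\log N}.$$

*Step 4: the weighted kernels.* By convexity, it remains to show that

$$\int_{\partial D}e^{-u}\frac{|\psi'|}{|z-\psi|}\,|dw|\le C\log N\qquad(z\notin\mathbb A). \tag{19}$$

Since $1-|\beta|^2\ge\frac34$ on $\partial D$, Lemma 2 shows that $CN$ disks of the form $\{|b_\zeta|<\frac12\}$ cover $\partial D$. The Carleson property then gives $\int_{\partial D}(1-|w|^2)^{-1}|dw|\le CN$. By (4), the part of (19) with $|w|>\rho$ is therefore at most $C$.

Next consider the part with $|w|\le\rho$ and $\ell-1\le L(w)<\ell$, for an integer $\ell\ge1$. On it, (4) gives

$$|z-\psi(w)|\ge\tfrac14e^{-\ell}(1-|w|)\ge\tfrac14e^{-\ell}N^{-4}.$$

The points with $t/2<|z-\psi(w)|\le t$ lie within $4te^\ell$ of $\mathbb T$. By Lemma 6 and the Carleson property, they occupy length at most $Ce^{5\ell}t$ on $\partial D$. The integrand there is at most $Ce^{-7\ell}/t$, so their contribution is at most $Ce^{-2\ell}$.

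Only $C(\ell+\log N)$ dyadic values $t\le1$ occur, and the points with $|z-\psi|>1$ contribute at most $Ce^{-7\ell}$. Summing over $\ell$ proves (19) and the claim.

*Step 5: assembling the ROM.* Write $\mathbf G=\sum_i\mathbf G^{(i)}$, where $\mathbf G^{(i)}$ collects the principal parts in $\psi(D_i)$. By Theorem 1 and (17), each $\mathbf G^{(i)}$ has a ROM of order at most $r_i$, with poles in $\psi(D_i)$ and error at most $\exp(C\sqrt{\log N})\,\tau_{r_i}(g_i)$. Their sum satisfies the upper bound by (18).

*Step 6: sharpness.* We use the standard lacunary example

$$\log\psi_0'(w)=\frac18\sum_{j\ge1}w^{2^j}.$$

It satisfies $(1-|w|^2)|w\psi_0''/\psi_0'|\le\frac12$. By Becker's criterion [22], $\psi_0$ is univalent and $\mathbb A_0=\psi_0(\mathbb D)$ is a bounded quasidisk. The $L^1$ and $L^2$ norms of a lacunary trigonometric series are comparable, so $I_N(\psi_0)\ge c\sqrt{\log N}$. For large $r$, apply Lemma 5 with $N=\lfloor\sqrt r\rfloor$. For the remaining $r$, use $\kappa_r\ge1$. ∎

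### 4.4 Domains with a uniform constant

**Theorem 3.** Let $\psi$ map $\mathbb D$ conformally onto $\mathbb A\subsetneq\mathbb C$, and fix $m,q\ge1$. Then $\sup_r\kappa_r(\mathbb A)<\infty$ if and only if $\log\psi'\in\mathrm{BMOA}$. In that case, all systems with poles in $\mathbb A$ and all $r\ge0$ satisfy

$$\sigma_{r+1}(\mathbf G)\le\mathcal E_r(\mathbf G)\le\exp\big(C(1+\|\log\psi'\|_*^2)\big)\sum_{j>r}\sigma_j(\mathbf G).$$

*Proof.* Suppose first that $K=\|\log\psi'\|_*<\infty$. Let $\chi(w)=\psi(\rho w)$, with $\rho<1$ so large that $\chi(\mathbb D)$ contains the poles of $\mathbf G$. For $a\in\mathbb D$ let $b=b_{-a}$, so that $b(0)=a$. Littlewood's subordination principle gives

$$\Big\|\log\frac{(\chi\circ b)'}{(\chi\circ b)'(0)}\Big\|_2\le K+\|2\log(1+\bar aw)\|_2\le K+3.$$

If $f$ is a finite absolutely convex combination of the generators of $\mathcal F_\chi$, then Lemma 7, with $\chi\circ b$ in place of $\chi$, applies to each entry of $(f\circ b)b'$. By Fatou's lemma we obtain

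$$\big\|\log^+|(f\circ b)b'|\big\|_2^2\le C(1+K^2)\qquad\text{for all }f\in\mathcal F_\chi.$$

For $M>1$ define

$$u_{a,f}=\log^+\frac{|f|}{M|k_a|^2}.$$

This depends continuously on $f$, and $\int e^{-u_{a,f}}|f|\,d\omega\le M$. A change of variables gives

$$\int u_{a,f}|k_a|^2\,d\omega=\int\log^+\frac{|(f\circ b)b'|}M\,d\omega\le\frac{C(1+K^2)}{\log M}.$$

Thus $\mathcal F_\chi$ has $(\eta,M)$-weights with $\log M=C(1+K^2)$, uniformly in $\rho$. Since $[\mathbf G\circ\chi](w)=g(\rho w)$, Theorem 1 and (17) yield $\mathcal E_r(\mathbf G)\le CM\,\tau_r(g(\rho\,\cdot))$. Letting $\rho\to1$ proves the upper bound.

Conversely, suppose that $\kappa_r(\mathbb A)$ is bounded. By Lemma 5, $I_N(\psi\circ b)$ is bounded uniformly in $N$ and in the automorphism $b$. The contribution of $\log|b'/b'(0)|$ is bounded as well. So $U=\log|\psi'|$ satisfies

$$\sup_b\,\sup_{\rho<1}\int|U(b(\rho w))-U(b(0))|\,d\omega<\infty.$$

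By subordination, the same bound holds for $\int|U(\rho b(w))-U(\rho b(0))|\,d\omega$. Hence the functions $U(\rho\,\cdot)$ are bounded in $\mathrm{BMO}(\mathbb T)$. Conjugation is bounded on BMO, so the functions $\log\psi'(\rho\,\cdot)$ are bounded in BMOA. Letting $\rho\to1$ gives $\log\psi'\in\mathrm{BMOA}$. ∎

## 5 Examples

**Convex and starlike domains.** If $\mathbb A$ is starlike about $\psi(0)$, then $|\arg(\psi'/\psi'(0))|\le3\pi/2$, so $\|\log\psi'\|_*$ is bounded by an absolute constant. Theorem 3 therefore gives one constant $C(m,q)$ for all starlike domains, including those with nonrectifiable boundary. The disk, the half-plane and the thin ellipses (with the slit filled in) of [7] belong to this class, although the Faber transform already suffices for them.

**Chord-arc domains.** Lipschitz domains and, more generally, chord-arc domains satisfy $\log\psi'\in\mathrm{BMOA}$ [22, Chapter 7]. The tail bound holds for them with a constant that depends on the domain but not on $r$, even when the boundary has infinite rotation.

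**Fractal domains.** If $\log\psi'\in\mathrm{BMOA}$, then $\psi'$ has finite nonzero radial limits almost everywhere. This fails for the interior of the Koch snowflake, so $\kappa_r$ is unbounded there. By Theorem 2 it still grows more slowly than any power of $r$. By Lemma 1, a factor independent of $r$ is recovered if $2r$ states are allowed.

## 6 Conclusions

The sum of the discarded conformal Hankel singular values controls pole-preserving model reduction on every simply connected proper subdomain of the plane. The factor in the bound is independent of the order exactly when $\log\psi'\in\mathrm{BMOA}$. Over all such domains, the logarithm of the worst factor has order $\sqrt{\log r}$. The lower bounds apply to every reduction method.

The model of order $2r$ in Lemma 1 is explicit: it requires one Hankel norm approximation and the evaluation of matrix functions. The models of order $r$ come from an existence proof, and we make no claim that the projection algorithm of [7] attains their accuracy. We leave open whether they can be computed efficiently, and whether the constants can be made independent of $m$ and $q$.
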